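# The Limits Of Covariance Information For Bounding Expected Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas, Natarajan and Teo showed that the tight upper bound on the expected maximum of $n$ random variables with given means and covariances is a semidefinite program. They left the $k$th order statistic open. We show that the problem is intractable at every fixed quantile level, even approximately. For zero means, unit variances and $k=\beta n+1$ with a fixed rational $\beta\in(0,1)$, it is NP-hard to distinguish correlation matrices for which the Arnold–Groeneveld bound $\sqrt{\beta/(1-\beta)}$ is attained from those whose tight bound is at most $G(\beta)+\epsilon$. Here $G(\beta)$ is an explicit Gaussian constant and $\epsilon>0$ is any fixed number. For $\beta\le1/2$ we have $G(\beta)=0$, so the two ends of the whole range of possible values cannot be told apart.

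Under equal means, we also determine how much the rank must be relaxed to restore tractability. Assuming P $\ne$ NP, an efficiently computable bound for the $\alpha_1n$th largest variable can be guaranteed within a constant factor of the tight bound for the $\alpha_2n$th largest if and only if $\alpha_1>2\alpha_2$. Finally, for any fixed marginal law with finite positive variance, deciding whether it is compatible with a given correlation matrix is trivial if the law is a normal scale mixture, and NP-hard otherwise.

## 1 Introduction

Write $x_{1:n}\le\dots\le x_{n:n}$ for the sorted entries of a random vector $\boldsymbol x=(x_1,\dots,x_n)$. Suppose that the $x_i$ are unbiased estimates of one quantity and that their covariance matrix $Q$ is known. We ask how large the expectation of their median, or of another order statistic, can be. Throughout, the means are equal and are taken to be zero.

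**Definition 1** *For a positive semidefinite matrix $Q$, the tight bound on the $k$th order statistic is*
$$Z^*_{k:n}(Q)=\sup\{E[x_{k:n}]:\ E[\boldsymbol x]=\boldsymbol 0,\ E[\boldsymbol x\boldsymbol x']=Q\}.$$

We call it *NP-hard to distinguish* two classes of rational matrices if a polynomial time algorithm that tells them apart would imply P = NP.

### Some Known Bounds

Arnold and Groeneveld [1] proved that variables with zero means and variances at most $\sigma^2$ satisfy
$$E[x_{k:n}]\le\sigma\sqrt{\frac{k-1}{n-k+1}}.\tag{1}$$
In the other direction, let $\boldsymbol x$ be drawn from $N(\boldsymbol 0,Q/\eta)$ with probability $\eta$ and equal $\boldsymbol 0$ otherwise. Letting $\eta\to0$ shows that $Z^*_{k:n}(Q)\ge0$. Hence, for a correlation matrix $Q$ and $k=\beta n+1$,
$$0\le Z^*_{k:n}(Q)\le A(\beta):=\sqrt{\beta/(1-\beta)}.\tag{2}$$

Aven [2] and Papadatos [15] gave closed form bounds that use covariances but are not tight in general. Bertsimas, Natarajan and Teo [4] expressed $Z^*_{n:n}(Q)$ as a semidefinite program and raised the question of general $k$. Recent work gives sharp constants for the maximum of nonnegatively correlated variables [19], and treats all ranks when only the marginal laws are known [14]. Exact computation of covariance bounds is known to be NP-hard for optimal values of linear programs [3]. None of these results says how much of the interval (2) an efficient method can rule out by looking at $Q$.

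### Contributions

(a) In Section 2, we show for each fixed rational $\beta\in(0,1)$ and $\epsilon>0$ that it is NP-hard to distinguish $Z^*_{k:n}=A(\beta)$ from $Z^*_{k:n}\le G(\beta)+\epsilon$. For $\beta\le1/2$ this gap is all of (2), up to $\epsilon$. For instance, it is hard to decide whether the worst-case bias of the median is one full standard deviation or almost nothing.

(b) In Section 3, we construct the hard matrices. The hardness proofs of [11] and [5] produce a subspace that either contains one special vector or contains none. That is not enough here. A covariance matrix must be the second moment of a *distribution* of special vectors, and the reduction must write it down without knowing any of them. We achieve this by secret sharing.

(c) In Section 4, we give two-sided closed form bounds under equal means. They show that, for ranks proportional to $n$ and assuming P $\ne$ NP, constant factor approximation is possible exactly when the rank is relaxed by a factor greater than two. For order statistics of $|x_1|,\dots,|x_n|$ with unit variances and $\beta\le0.68$, we again obtain the widest possible hardness gap.

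(d) In Section 5, we classify all marginal laws of finite variance by the complexity of matching them with a correlation matrix.

## 2 Hardness Of Bounding The Expected $k$th Order Statistic

Let $g$ be a standard normal variable with distribution function $\Phi$, and let $\bar\Phi=1-\Phi$. Let $t_0\approx1.1906$ maximize $t^2\bar\Phi(t)$ over $t>0$, and set $\beta_0=\Phi(t_0)\approx0.883$. Define the continuous nondecreasing function
$$G(\beta)=\begin{cases}0,&0<\beta\le1/2,\\ \Phi^{-1}(\beta),&1/2\le\beta\le\beta_0,\\ t_0\sqrt{(1-\beta_0)/(1-\beta)},&\beta_0\le\beta<1.\end{cases}$$

**Theorem 1** *Fix a rational $\beta\in(0,1)$ and $0<\epsilon<A(\beta)-G(\beta)$. For $n\times n$ correlation matrices $Q$ and $k=\beta n+1$, it is NP-hard to distinguish*
$$Z^*_{k:n}(Q)=A(\beta)\qquad\text{from}\qquad Z^*_{k:n}(Q)\le G(\beta)+\epsilon.$$

| $\beta$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
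| $A(\beta)$ | 0.58 | 1 | 1.73 | 3 | 9.95 |
| $G(\beta)$ | 0 | 0 | 0.67 | 1.29 | 4.07 |

*Table 1: The two values in Theorem 1.*

Thus, unless P = NP, every valid upper bound computable in polynomial time fails to improve on (1) for some matrices whose tight bound is at most $G(\beta)+\epsilon$.

Theorem 1 follows from a statement about the whole empirical law $F_{\boldsymbol x}=\frac1n\sum_i\delta_{x_i}$. Write $\|\boldsymbol x\|^2=\frac1n\sum_ix_i^2$. Let $d_1$ be the Wasserstein distance, the minimum of $E|X-Y|$ over couplings of two laws. A *normal scale mixture* is the law of $Sg$, where $S\ge0$ is independent of $g$.

**Theorem 2** *Fix an integer $q\ge2$ and a sufficiently small $\epsilon>0$. For correlation matrices $Q$ with $Q\boldsymbol 1=\boldsymbol 0$ and order $n$ divisible by $q$, it is NP-hard to distinguish the following cases.*

**(Y)** *There is a random map $\chi:\{1,\dots,n\}\to\{1,\dots,q\}$, always taking each value exactly $n/q$ times, such that*
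$$Q_{ij}=\frac{q\,P(\chi_i=\chi_j)-1}{q-1}.\tag{3}$$

**(N)** *For every vector $\boldsymbol x$ in the range of $Q$, there is a normal scale mixture with $E[S^2]=\|\boldsymbol x\|^2$ and $d_1(F_{\boldsymbol x},Sg)\le\epsilon\|\boldsymbol x\|$.*

We prove Theorem 2 in Section 3. First we work out what each case means for order statistics. Let $|x|_{k:n}$ denote the $k$th smallest of the $|x_i|$.

**Proposition 1** *Given $\beta\in(0,1)$ and $\epsilon>0$, there is $\epsilon'>0$ with the following property. If (N) holds with $\epsilon'$ and $k=\beta n+1$, then every $\boldsymbol x$ in the range of $Q$ satisfies*
$$x_{k:n}\le\big(G(\beta)+\epsilon\big)\|\boldsymbol x\|,\qquad |x|_{k:n}\le\Big(G\big(\tfrac{1+\beta}2\big)+\epsilon\Big)\|\boldsymbol x\|.$$

**Proof.** We start with a Chebyshev inequality for normal scale mixtures (compare [7]). Fix $t>0$ and let $\psi(u)=\bar\Phi(t/\sqrt u)$, with $\psi(0)=0$. The function $\psi$ is concave for $u\ge t^2/3$, and $\psi(u)/u$ is largest at $u_0=t^2/t_0^2>t^2/3$. Replacing $\psi$ by its chord on $[0,u_0]$ therefore gives a concave majorant. If $E[S^2]=1$, Jensen's inequality yields
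$$P(Sg\ge t)=E\psi(S^2)\le h(t):=\begin{cases}\bar\Phi(t),&t\le t_0,\\ t_0^2\bar\Phi(t_0)/t^2,&t\ge t_0.\end{cases}$$
By the definition of $G$, if $t>0$ and $h(t)\ge1-\beta$, then $t\le G(\beta)$.

Now normalize $\|\boldsymbol x\|=1$ and put $\eta=\sqrt{\epsilon'}$. Under the optimal coupling, the two variables differ by more than $\eta$ with probability at most $\eta$. At least a fraction $1-\beta$ of the entries are at least $x_{k:n}$, so
$$P(Sg\ge x_{k:n}-\eta)\ge1-\beta-\eta.$$
Hence $x_{k:n}\le\eta+G(\beta+\eta)$. The same argument with $P(|Sg|\ge t)\le2h(t)$ gives $|x|_{k:n}\le\eta+G((1+\beta+\eta)/2)$. Take $\eta$ small. ■

### 2.1 An Extremal Probability Distribution

Suppose that (Y) holds. Take any list of $q$ numbers with average $0$ and average square $1$. Let $(\xi_1,\dots,\xi_q)$ be a uniformly random ordering of the list, independent of $\chi$, and set
$$x_i=\xi_{\chi_i},\qquad i=1,\dots,n.\tag{4}$$
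Distinct entries of $\boldsymbol\xi$ have covariance $-1/(q-1)$. By (3), $\boldsymbol x$ has mean zero and covariance $Q$. Its empirical law is always the uniform law on the list.

**Proof of Theorem 1.** Choose $q$ so that $\beta q$ is an integer, and apply Theorem 2 with the $\epsilon'$ of Proposition 1.

In case (Y), use (4) with $\beta q$ copies of $-1/A(\beta)$ and $(1-\beta)q$ copies of $A(\beta)$. Then $x_{k:n}=A(\beta)$ surely, so the upper bound in (2) is attained.

In case (N), every feasible random vector lies in the range of $Q$ almost surely and has $E\|\boldsymbol x\|\le1$. Proposition 1 gives $E[x_{k:n}]\le G(\beta)+\epsilon$. ■

### 2.2 Extensions

**Positive definite matrices.** Theorem 1 holds for positive definite $Q$ if its first case is weakened to $Z^*_{k:n}\ge A(\beta)-\epsilon$, for small $\epsilon$. To see this, replace $Q$ by $(1-\eta)Q+\eta I$.

In case (Y), mixing distributions shows that the new bound is at least $(1-\eta)A(\beta)$. In case (N), write $\boldsymbol x=\boldsymbol y+\boldsymbol e$, where $\boldsymbol y$ is the orthogonal projection onto the range of $Q$. Then $E\|\boldsymbol e\|^2\le\eta$. For $\delta$ a multiple of $1/q$, at most $\delta n$ entries of $\boldsymbol e$ exceed $\|\boldsymbol e\|/\sqrt\delta$, so
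$$x_{k:n}\le y_{k+\delta n:n}+\|\boldsymbol e\|/\sqrt\delta.$$
Apply Proposition 1 at level $\beta+\delta$, choosing first $\delta$ and then $\eta$ small.

**Trimmed means and other symmetric estimators.** Fix a bounded measurable $J$ with $J(u)=J(1-u)$, and consider the statistic $\int_0^1J(u)\,x_{\lceil nu\rceil:n}\,du$. Let $A_J$ be the supremum of $\int_0^1JF^{-1}$ over laws $F$ with mean $0$ and variance $1$, and suppose $A_J>0$. For correlation matrices with $Q\boldsymbol 1=\boldsymbol 0$, the tight bound on the expected statistic lies in $[0,A_J]$.

For small fixed $\epsilon$, it is NP-hard to distinguish a value of at least $A_J-\epsilon$ from a value of at most $\epsilon$. In case (Y), take $q$ large and use (4) with a list approximating a nearly optimal $F$. In case (N), note that $\int JF^{-1}$ vanishes on symmetric laws and that $d_1$ is the $L^1$ distance between quantile functions.

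## 3 Construction Of The Hard Covariance Matrices

We use three published results.

**Gap 3-coloring** (Petrank [16]). There is $\gamma>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic. We call the latter graphs *far*.

**Parallel repetition** (Raz [18]). If a two-prover one-round game has value at most $1-\eta$ and answer sets of size at most $s$, then its $r$-fold parallel repetition has value at most $\kappa^r$. Here $\kappa<1$ depends only on $\eta>0$ and $s$.

**Mean central limit theorem** (Goldstein [10]). If the $X_j$ are independent with mean zero and total variance $\sigma^2>0$, then
$$d_1\Big(\sum_jX_j,\ \sigma g\Big)\le\sigma^{-2}\sum_jE|X_j|^3.\tag{5}$$

Hiding a solution from a bounded number of queries is an idea from zero-knowledge proofs [9]. Broadbent and Grilo [6] used it for the consistency of quantum marginals. The smoothing in Section 3.3 is due to Khot [13], and the decoding of vectors in a subspace follows [11] and [5].

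### 3.1 A Constraint System With Computable Pairwise Laws

Let $H$ be a graph with arbitrarily oriented edges. We work in the field $\mathbb F_3=\{0,1,-1\}$ and introduce the following variables, with $j\in\{1,2,3\}$:

- $a_{u,j}\in\mathbb F_3$ for each vertex $u$;
- $b_{e,l,j}\in\mathbb F_3$ for each edge $e$ and $l\in\{1,2\}$;
- $c_{e,l,j}\in\mathbb F_3$ and $s_{e,l}\in\{1,-1\}$ for each edge $e$ and $l\in\{1,2,3\}$.

For $e=(u,v)$, abbreviate $b_{e,0,j}=a_{u,j}-a_{v,j}$ and $(b_{e,3,1},b_{e,3,2},b_{e,3,3})=(1,0,0)$. Each edge carries twelve constraints:
$$c_{e,l,j}=b_{e,l-1,j}-s_{e,l}\,b_{e,l,j},\qquad l,j\in\{1,2,3\},\tag{6}$$
$$c_{e,l,1}+c_{e,l,2}+c_{e,l,3}=0,\qquad l\in\{1,2,3\}.\tag{7}$$
Let $\mathcal C$ be the set of all constraints. Each $C\in\mathcal C$ involves at most five variables. Let $\Sigma_C$ be the set of assignments to those variables that satisfy $C$.

**Proposition 2** *(i) If $H$ is far, every assignment violates at least a fraction $\gamma/12$ of the constraints.*

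*(ii) From $H$ alone, one can compute in polynomial time rational laws $p_{C,C'}$ on $\Sigma_C\times\Sigma_{C'}$ with the following property. If $H$ is 3-colorable, there is a random assignment that satisfies every constraint and whose restriction to each pair $(C,C')$ has law $p_{C,C'}$.*

**Proof.** (i) Color each vertex $u$ by $\varphi(u)=\sum_ja_{u,j}$. Suppose the twelve constraints of $e=(u,v)$ hold. Summing (6) over $j$ and using (7) gives $\sum_jb_{e,l-1,j}=s_{e,l}\sum_jb_{e,l,j}$. Therefore $\varphi(u)-\varphi(v)=s_{e,1}s_{e,2}s_{e,3}\ne0$. So each monochromatic edge carries a violated constraint.

(ii) Let $\varphi$ be a proper coloring with values in $\mathbb F_3$. Independently for each edge, draw its three signs uniformly subject to $s_{e,1}s_{e,2}s_{e,3}=\varphi(u)-\varphi(v)$. Given the signs, draw the $a$ and $b$ triples independently and uniformly subject to
$$\sum_ja_{u,j}=\varphi(u),\qquad\sum_jb_{e,1,j}=s_{e,2}s_{e,3},\qquad\sum_jb_{e,2,j}=s_{e,3}.$$
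Define the $c$ variables by (6). Then (7) holds as well.

Fix $C$ and $C'$. Each constraint of type (6) uses one index $j$, so there is a smallest index $j_0$ that is used by no type (6) constraint among $C,C'$. Let $X$ be the collection of all $a$ and $b$ variables with $j\ne j_0$. These variables are independent, uniform, and independent of the signs.

If $C$ has type (6), its variables are functions of $X$ and the single sign $s_{e,l}$. The same is true for type (7), since (6) determines the two variables with $j\ne j_0$ and the third is minus their sum. The same applies to $C'$. None of these functions depends on $\varphi$.

At most two signs are involved, and any two distinct signs are independent and uniform. So we may define $p_{C,C'}$, for every graph $H$, by feeding independent uniform inputs into these functions. Only a bounded number of inputs matter for each pair. ■

### 3.2 The Covariance Matrix

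Let $L=rT$, where $r$ and $T$ are constants chosen in Section 3.3. For $U=(C_1,\dots,C_L)\in\mathcal C^L$, put $\Sigma_U=\prod_l\Sigma_{C_l}$. We identify each $\Sigma_U$ with a subset of a fixed set $\Lambda$ of size $3^{5L}$. Define
$$P_{(U,\lambda),(U',\lambda')}=\prod_{l=1}^Lp_{C_l,C'_l}(\lambda_l,\lambda'_l).$$

The coordinates of our vectors are the pairs $(U,z)$, where $z$ is a map from $\Lambda$ to $\{1,\dots,q\}$. Their number $n=|\mathcal C|^Lq^{|\Lambda|}$ is polynomial in the size of $H$. Set
$$Q_{(U,z),(U',z')}=\sum_{\lambda\in\Sigma_U}\sum_{\lambda'\in\Sigma_{U'}}P_{(U,\lambda),(U',\lambda')}\ \frac{q\,\mathbb I\{z(\lambda)=z'(\lambda')\}-1}{q-1}.\tag{8}$$

A *reduction* $W$ of $U$ is obtained by replacing, at some positions $l$, the constraint $C_l$ by one of its variables. For $\lambda\in\Sigma_U$, let $\pi_{U,W}(\lambda)$ keep $\lambda_l$ at unchanged positions and only the value of the chosen variable at changed positions. An array $(f_{U,\lambda})$ with entries in a vector space is *consistent* if the sums
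$$f_{W,\omega}:=\sum_{\lambda:\ \pi_{U,W}(\lambda)=\omega}f_{U,\lambda}\tag{9}$$
are the same for all $U$ that reduce to $W$. Consistent arrays form a linear space.

Suppose that $H$ is 3-colorable. Draw $L$ independent copies of the random assignment of Proposition 2. Let $\lambda_U\in\Sigma_U$ have as its $l$th entry the restriction of the $l$th copy to $C_l$. Then $P$ lists the joint laws of the pairs $(\lambda_U,\lambda_{U'})$. Since $\pi_{U,W}(\lambda_U)$ depends only on $W$, every column of $P$ is consistent.

The map $\chi_{(U,z)}=z(\lambda_U)$ takes each value exactly $n/q$ times, and (8) becomes (3). So (Y) holds. By (4), $Q$ is a correlation matrix with $Q\boldsymbol 1=\boldsymbol 0$.

For an arbitrary $H$, we test in polynomial time that the columns of $P$ are consistent and that $Q$ is a correlation matrix with $Q\boldsymbol 1=\boldsymbol 0$. If a test fails, we may answer at once that $H$ is not 3-colorable. It remains to prove (N) when $H$ is far and the tests pass.

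### 3.3 The Range Of $Q$ For A Far Graph

By (8), each column of $Q$ has the form
$$x_{(U,z)}=\sum_{\lambda\in\Sigma_U}f_{U,\lambda}\big(z(\lambda)\big),\tag{10}$$
where $(f_{U,\lambda})$ is a consistent array of functions on $\{1,\dots,q\}$, each with average zero. By linearity, so does every $\boldsymbol x$ in the range of $Q$.

Fix such a vector with $\|\boldsymbol x\|=1$. Write $\|f\|^2=\frac1q\sum_tf(t)^2$ and $\sigma_U^2=\sum_\lambda\|f_{U,\lambda}\|^2$. For fixed $U$ and uniform $z$, the terms of (10) are independent with mean zero. Hence $E[\sigma_U^2]=1$ when $U$ is uniform.

Choose
$$M=6/\epsilon,\qquad\tau=\epsilon/(3\sqrt q),\qquad\delta=\epsilon/(6M).$$
Let $\kappa$ be the parallel repetition constant for $\eta=\gamma/60$ and $s=3^5$. Choose $r$ with $32M^2\kappa^r/\tau^2\le\delta$. Put $D=3^{5r}$ and choose an integer $T\ge(16M^2D^2/\tau^2)^2$. All these constants depend only on $q$ and $\epsilon$.

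Call $U$ *peaked* if $\sigma_U\le M$ and $\max_\lambda\|f_{U,\lambda}\|\ge\tau$.

**Proposition 3** *If $H$ is far, at most a fraction $\delta$ of the tuples $U$ are peaked.*

**Proof.** Consider the following game. The first prover receives a uniform constraint $C$ and answers with an element of $\Sigma_C$. The second receives a uniform variable of $C$ and answers with a value for it. They win if the answers agree. A deterministic strategy of the second prover is an assignment, so by Proposition 2(i) the value of the game is at most $1-\gamma/60$.

Now split the $L$ positions into $r$ groups of size $T$. Draw $U$ uniformly. Choose one position uniformly in each group, and replace its constraint by a uniformly chosen variable of that constraint. This gives a reduction $W$, and we write $\pi=\pi_{U,W}$. The first prover sees $U$ and answers $\lambda$. The second sees $W$ and answers $\omega$. They win if $\pi(\lambda)=\omega$.

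Condition on the chosen positions and on the constraints at all other positions. A win then requires winning $r$ parallel copies of the first game. So no strategies win with probability greater than $\kappa^r$.

We construct strategies from $f$. The first prover answers a label $\lambda^*_U$ that maximizes $\|f_{U,\lambda}\|$. The second answers a uniform element of
$$\mathcal L_W=\{\omega:\ \|f_{W,\omega}\|\ge\tau/2\},$$
or answers arbitrarily if this set is empty. By consistency, $\mathcal L_W$ depends only on $W$.

Fix a peaked $U$, and let $\mathcal B=\{\lambda:\|f_{U,\lambda}\|\ge\tau/(4D)\}$. Then $|\mathcal B|\le16M^2D^2/\tau^2$. Two distinct labels differ at some position, and that position is chosen with probability $1/T$. By a union bound, $\pi$ is injective on $\mathcal B$ with probability at least $1/2$.

Suppose it is injective. Each sum (9) has at most $D$ terms. At most one of them comes from $\mathcal B$, and the others contribute a vector of norm at most $\tau/4$. This has two consequences:

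- $\pi(\lambda_U^*)$ belongs to $\mathcal L_W$.
- Every element of $\mathcal L_W$ is the image of a label with $\|f_{U,\lambda}\|\ge\tau/4$, so $|\mathcal L_W|\le16M^2/\tau^2$.

Given a peaked $U$, the provers therefore win with probability at least $\tau^2/(32M^2)$. The fraction of peaked tuples is thus at most $32M^2\kappa^r/\tau^2\le\delta$. ■

**Proof of Theorem 2.** Only (N) remains. Let $S=\sigma_U$ with $U$ uniform, and let $F_U$ be the law of (10) for uniform $z$. Since $F_{\boldsymbol x}$ is the average of the laws $F_U$,
$$d_1(F_{\boldsymbol x},Sg)\le E\big[d_1(F_U,\sigma_Ug)\big].$$
We always have $d_1(F_U,\sigma_Ug)\le2\sigma_U$. The tuples with $\sigma_U>M$ therefore contribute at most $2E[\sigma_U^2]/M=2/M$, and the peaked tuples contribute at most $2M\delta$.

For every other tuple, all terms in (10) are bounded in absolute value by $\sqrt q\,\tau$. Then (5) gives $d_1(F_U,\sigma_Ug)\le\sqrt q\,\tau$, which is trivial if $\sigma_U=0$. The total is at most $2/M+2M\delta+\sqrt q\,\tau=\epsilon$. ■

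## 4 Closed Form Bounds And Sharp Thresholds

We now turn to what can be computed. Write $Q_{ij}=\boldsymbol v_i'\boldsymbol v_j$, where the vectors $\boldsymbol v_i$ span $\Re^d$. The feasible random vectors are exactly those of the form $x_i=\boldsymbol v_i'\boldsymbol\xi$, where $\boldsymbol\xi$ has mean zero and identity covariance. We write $|\boldsymbol v|$ for the Euclidean norm.

**Proposition 4** *Let $f$ be continuous and positively homogeneous of degree one on $\Re^d$. The supremum of $Ef(\boldsymbol\xi)$ over these laws equals the infimum of $\sqrt{\operatorname{tr}B}$ over all $\boldsymbol y$ and $B\succeq0$ such that*
$$f(\boldsymbol u)\le\boldsymbol y'\boldsymbol u+\sqrt{\boldsymbol u'B\boldsymbol u}\qquad\text{for all }\boldsymbol u.\tag{11}$$
*If $f$ is even, one may take $\boldsymbol y=\boldsymbol 0$.*

**Proof.** By Jensen's inequality, (11) implies $Ef(\boldsymbol\xi)\le\sqrt{\operatorname{tr}B}$.

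For the converse we use Isii's duality theorem [12], as in [4]. Since the covariance of $\boldsymbol\xi$ is positive definite, the supremum equals the infimum of $y_0+\operatorname{tr}Y$ over quadratics with $y_0+\boldsymbol y'\boldsymbol u+\boldsymbol u'Y\boldsymbol u\ge f(\boldsymbol u)$ everywhere. Any such quadratic has $y_0\ge0$ and $Y\succeq0$.

Replace $\boldsymbol u$ by $t\boldsymbol u$, divide by $t$, and take the infimum over $t>0$. This gives (11) with $B=4y_0Y$, and $\sqrt{\operatorname{tr}B}\le y_0+\operatorname{tr}Y$. For even $f$, average (11) at $\boldsymbol u$ and $-\boldsymbol u$. ■

To obtain lower bounds, we test (11) in a random direction.

**Proposition 5** *Let $B\succeq0$, $t=\sqrt{\operatorname{tr}B}$ and $|\boldsymbol w|>t$. For a standard normal vector $\boldsymbol g$,*
$$P\big(\boldsymbol w'\boldsymbol g>\sqrt{\boldsymbol g'B\boldsymbol g}\big)\ge\bar\Phi(t/|\boldsymbol w|).$$

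**Proof.** The matrix $\boldsymbol w\boldsymbol w'-B$ has positive trace $|\boldsymbol w|^2-t^2$. It therefore has exactly one positive eigenvalue $\mu_1$, and $\mu_1\le|\boldsymbol w|^2$. Its other eigenvalues $-\mu_j\le0$ satisfy
$$\sum_{j\ge2}\frac{\mu_j}{\mu_1}=1-\frac{|\boldsymbol w|^2-t^2}{\mu_1}\le\frac{t^2}{|\boldsymbol w|^2}.$$
The function $u\mapsto P(g^2>u)$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality,
$$P\big((\boldsymbol w'\boldsymbol g)^2>\boldsymbol g'B\boldsymbol g\big)=P\Big(g_1^2>\sum_{j\ge2}\frac{\mu_j}{\mu_1}g_j^2\Big)\ge2\bar\Phi(t/|\boldsymbol w|).$$
The two signs of $\boldsymbol w'\boldsymbol g$ contribute equally. ■

### 4.1 Order Statistics Of Absolute Values

Let $\tilde Z_{k:n}(Q)$ be the tight bound on $E|x|_{k:n}$ under zero means and covariance $Q$.

**Theorem 3** *Fix a rational $\beta$ with $0<\beta\le2\Phi(1)-1\approx0.6827$, and let $k=\beta n+1$. Every correlation matrix satisfies*
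$$\Phi^{-1}\Big(\frac{1+\beta}2\Big)\le\tilde Z_{k:n}(Q)\le\frac1{\sqrt{1-\beta}}.$$
*For every small fixed $\epsilon>0$, it is NP-hard to distinguish matrices that attain the upper end from matrices within $\epsilon$ of the lower end.*

**Proof.** The upper bound follows from $(1-\beta)|x|_{k:n}^2\le\|\boldsymbol x\|^2$.

For the lower bound, let $B$ satisfy (11) with $\boldsymbol y=\boldsymbol 0$, and put $t=\sqrt{\operatorname{tr}B}$. If $t\ge1$, then $t\ge\Phi^{-1}((1+\beta)/2)$ by the assumption on $\beta$. Suppose $t<1$. For each $\boldsymbol u$, at most $n-k$ indices satisfy $|\boldsymbol v_i'\boldsymbol u|>\sqrt{\boldsymbol u'B\boldsymbol u}$. Taking expectations at $\boldsymbol u=\boldsymbol g$ and using Proposition 5 gives $2n\bar\Phi(t)\le n-k\le(1-\beta)n$. Again $t\ge\Phi^{-1}((1+\beta)/2)$.

For hardness, choose $q$ so that $(1-\beta)q/2$ is an integer. In case (Y), use (4) with that many copies of each of $\pm(1-\beta)^{-1/2}$ and zeros elsewhere. In case (N), apply Proposition 1, noting that $(1+\beta)/2<\beta_0$. ■

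For the median absolute error, the tight bound always lies between $0.674$ and $\sqrt2$, and the two ends cannot be efficiently told apart unless P = NP.

### 4.2 Relaxing The Rank

Let $Q$ now be any covariance matrix. Write $Z^{[m]}=Z^*_{n-m+1:n}(Q)$ for the tight bound on the $m$th largest variable. For $0\le j<n$, define
$$\rho_j=\min_i\Big\{\text{the }(j+1)\text{th largest of }\sqrt{\operatorname{Var}(x_l-x_i)},\ l=1,\dots,n\Big\}.$$
The idea of measuring against a reference variable $x_i$ comes from Aven [2]. Here the $j$ variables farthest from it are ignored.

**Proposition 6** *If $m'\ge1$, $2(m'-1)<j+1$ and $j<m\le n$, then*
$$Z^{[m]}\le\rho_j\sqrt{\frac{n-m}{m-j}},\qquad Z^{[m']}\ge\frac{\rho_j}2\min\Big\{1,\ \Phi^{-1}\Big(1-\frac{m'-1}{j+1}\Big)\Big\}.\tag{12}$$

**Proof.** Subtract the minimizing $x_i$ from every variable. This does not change any expected order statistic. Discard the $j$ differences with the largest variances. The $m$th largest of all differences is at most the $(m-j)$th largest of the remaining $n-j$, so (1) gives the first bound.

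For the second, let $(\boldsymbol y,B)$ satisfy (11) for the $m'$th largest of the $\boldsymbol v_l'\boldsymbol u$, and put $t=\sqrt{\operatorname{tr}B}$. Let $R$ be the $(j+1)$th largest of the distances $|\boldsymbol v_l-\boldsymbol y|$. At least $n-j$ points lie within distance $R$ of $\boldsymbol y$, so $\rho_j\le2R$.

If $t\ge R$ we are done. Otherwise, note that for each $\boldsymbol u$ at most $m'-1$ indices satisfy $(\boldsymbol v_l-\boldsymbol y)'\boldsymbol u>\sqrt{\boldsymbol u'B\boldsymbol u}$. Applying Proposition 5 to the $j+1$ farthest points gives $(j+1)\bar\Phi(t/R)\le m'-1$. This yields the required bound on $t$. ■

**Theorem 4** *Assume P $\ne$ NP. Fix rationals $0<\alpha_2\le\alpha_1<1$, and consider covariance matrices of orders $n$ for which $\alpha_1n$ and $\alpha_2n$ are integers. There exist a constant $K$ and a polynomial time computable function $\hat Z(Q)$ with*
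$$Z^{[\alpha_1n]}\le\hat Z(Q)\le K\,Z^{[\alpha_2n]}\qquad\text{for all such }Q$$
*if and only if $\alpha_1>2\alpha_2$.*

**Proof.** Suppose $\alpha_1>2\alpha_2$. Take $m=\alpha_1n$, $m'=\alpha_2n$ and $j=\lfloor(\alpha_1+2\alpha_2)n/2\rfloor$. Then
$$\frac{n-m}{m-j}\le\frac2{\alpha_1-2\alpha_2},\qquad\frac{m'-1}{j+1}\le\frac{2\alpha_2}{\alpha_1+2\alpha_2}<\frac12.$$
So the first bound in (12) is at most a constant multiple of the second, and it serves as $\hat Z$.

Suppose instead that $\alpha_1\le2\alpha_2$ and that $K$ and $\hat Z$ exist. Choose a rational $\eta>0$ so small that
$$\theta:=\alpha_1(1+\eta)<1,\qquad G\big(\tfrac{1+\eta}2\big)\le2\eta,\qquad3K\eta<\sqrt\eta.$$
Choose $q$ so that $q/\theta$, $\alpha_1q/\theta$ and $\alpha_2q/\theta$ are integers. Take an instance of Theorem 2 of order $n_0$, with a sufficiently small error parameter. Append variables that are identically zero until there are $n=n_0/\theta$ in total.

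Among the original variables, the rank $\alpha_1n$ corresponds to the level $\beta=\eta/(1+\eta)$. In case (Y), we therefore have $Z^{[\alpha_1n]}\ge A(\beta)=\sqrt\eta$.

The rank $\alpha_2n$ corresponds to the level $1-\alpha_2/\theta\le(1+\eta)/2$. Appending zeros raises the variable of that rank at most to its positive part. In case (N), Proposition 1 with $\epsilon=\eta$ gives $Z^{[\alpha_2n]}\le3\eta$.

Thus $\hat Z\ge\sqrt\eta$ in case (Y) and $\hat Z\le3K\eta<\sqrt\eta$ in case (N). This contradicts Theorem 2. ■

## 5 Application To Matching Marginals And Correlations

Simulation and risk models often prescribe a marginal law together with a correlation matrix. Fix a law $\nu$, standardized to have mean zero and variance one. Call a correlation matrix $R$ *compatible with $\nu$* if some random vector has covariance $R$ and all marginals equal to $\nu$.

For binary variables, such questions reduce to membership in correlation polytopes, which is NP-complete [17]. For uniform $\nu$, the compatible matrices are the Spearman rank correlation matrices. Every correlation matrix of order at most 9 is one [8], but this fails from order 12 on [20]. Theorem 2 gives a classification for every $\nu$.

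**Theorem 5** *If $\nu$ is a normal scale mixture, every correlation matrix is compatible with $\nu$. For every other fixed $\nu$ with mean zero and variance one, deciding compatibility is NP-hard.*

**Proof.** The first statement is standard. If $\nu$ is the law of $Sg$, multiply an $N(\boldsymbol 0,R)$ vector by an independent copy of $S$.

For the second, let $\Delta(F)$ be the $d_1$ distance from $F$ to the set of normal scale mixtures with finite mean. This set is convex, so $\Delta$ is convex and 1-Lipschitz. The set is also closed, because convergence in law of $S_jg$ forces the sequence $S_j$ to be tight. Hence $\Delta(\nu)>0$.

Choose $q$ and $\epsilon$ with $q^{-1/2}+\epsilon<\Delta(\nu)$. Given an instance $Q$ of Theorem 2, set
$$R=\frac{(q-1)Q+\boldsymbol 1\boldsymbol 1'}q.$$

In case (Y), $R_{ij}=P(\chi_i=\chi_j)$. Take $\xi_1,\dots,\xi_q$ independent with law $\nu$, and independent of $\chi$. Then $x_i=\xi_{\chi_i}$ has marginals $\nu$ and covariance $R$.

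In case (N), suppose that $\boldsymbol x$ has marginals $\nu$ and covariance $R$. Its average $\bar x$ has variance $1/q$. The vector $\boldsymbol x-\bar x\boldsymbol 1$ has covariance $(q-1)Q/q$, so it lies in the range of $Q$ almost surely. Since $\nu=E[F_{\boldsymbol x}]$, Jensen's inequality gives
$$\Delta(\nu)\le E\,\Delta(F_{\boldsymbol x})\le E|\bar x|+\epsilon\,E\|\boldsymbol x-\bar x\boldsymbol 1\|\le q^{-1/2}+\epsilon.$$
This is a contradiction, so $R$ is not compatible with $\nu$. ■

In particular, recognizing Spearman rank correlation matrices is NP-hard. So is compatibility with exponential, lognormal or any fixed nondegenerate Bernoulli marginals.

## 6 Summary

Unless P = NP, the tractability of covariance bounds for the maximum does not extend to any fixed quantile level. At or below the median, no efficient method can distinguish the largest conceivable value of the tight bound from values arbitrarily close to the smallest. Under equal means, a closed form bound gives a constant factor once the rank is relaxed by a factor greater than two, and no smaller relaxation suffices. The same construction shows that normal scale mixtures are the only finite-variance marginals for which matching a correlation matrix is easy.

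These are worst-case results, and the constants in the reduction are very large, so structured covariance matrices may behave much better. For signed order statistics with $\beta>1/2$, we have not proved that the gap in Theorem 1 is the widest possible. In particular, it remains open whether $G(\beta)$ can be lowered to $\Phi^{-1}(\beta)$ for $\beta>\beta_0$.
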